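\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exmp}{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),itemsep=0mm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\I}[1]{\textup{(I$_{#1}$)}}

\title[Limit Theorems for the Derived Product]{Limit Theorems for the Derived Product of Strongly Irreducible Random Matrices: A Criterion for the Strong Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(A_n,B_n)$ be i.i.d.\ pairs of real square matrices, where $A_n$ is invertible with a strongly irreducible law. Let $S_n=A_n\cdots A_1$, and let $T_n$ be the derivative of this product in the direction $(B_k)$. We prove that $\|T_n\|=O(n\|S_n\|)$ almost surely if and only if one explicit random matrix exists and is integrable. In that case $T_n=nLS_n+o(n\|S_n\|)$ almost surely for a deterministic matrix $L$. No other moment condition and no contracting property is assumed. When the law is also contracting, we characterise the Marcinkiewicz--Zygmund rates, and we prove a central limit theorem and a law of the iterated logarithm if the same random matrix is square integrable. This strengthens and corrects a strong law of F.~Wang.
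\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $\{(A_n,B_n)\}_{n\in\mathbb Z}$ be i.i.d.\ pairs of real $d\times d$ matrices, with $A_n$ invertible of law $\mu$. For $m\le n$ put
\[
S_{m,n}:=A_n\cdots A_{m+1},\qquad T_{m,n}:=\sum_{k=m+1}^nS_{k,n}B_kS_{m,k-1},
\]
and write $S_n:=S_{0,n}$, $T_n:=T_{0,n}$. Wang \cite{Wang} calls $T_n$ the \emph{first derived product}, and compares it with $S_n$ through
\begin{equation}\label{eq:three}
\frac{\|T_n\|}{\|S_n\|},\qquad
\varphi_n(x):=\frac{\|T_nx\|}{\|S_nx\|},\qquad
\psi_n(x):=\frac{\langle S_nx,T_nx\rangle}{\|S_nx\|^2}\qquad(x\ne0).
\end{equation}
The main theorem of \cite{Wang} (Theorems 8.4 and 9.1, Corollary 8.6 and Section 10) has four hypotheses: $\mu$ is strongly irreducible, $\mu$ is contracting, $\mu$ has an exponential moment, and $\E\|B_1A_1^{-1}\|<\infty$. It asserts that the quantities \eqref{eq:three}, divided by $n$, converge almost surely to $|\E\xi|$, $|\E\xi|$ and $\E\xi$. Here
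\begin{equation}\label{eq:xi}
\xi:=\frac{\langle\wt z_1,B_1z_0\rangle}{\langle\wt z_1,A_1z_0\rangle},
\end{equation}
and the unit vectors $z_n,\wt z_n$ span the limit directions of $A_nA_{n-1}\cdots$ and $A_{n+1}^*A_{n+2}^*\cdots$.

The proof relies on \cite[Lemma 4.3(g)]{Wang}, which says that $1/|\langle\wt z_0,z_0\rangle|$ is bounded. This is true in the setting of Ruelle \cite{Ruelle}, where the matrices uniformly contract a cone, but it is false in general. In Example \ref{ex:counter} all four hypotheses hold and none of the three limits exists in $\R$. Small angles of this kind have been studied, for other purposes, by Bezerra and Duarte \cite{BD} and by Bochi and Lessa \cite{BoL}. Our aim is to find exactly when the strong law holds.

\subsection{Main Results}
\emph{Throughout the paper $\mu$ is strongly irreducible.} Any other hypothesis is stated where it is used. As $m\to-\infty$, the limit points of $S_{m,n}/\|S_{m,n}\|$ have a common range $Z_n$. Its dimension $r$ is deterministic, and $r=1$ exactly when $\mu$ is contracting. Let $P_n$ be the orthogonal projection onto $Z_n$, let $Q_n:=I-P_n$, and put
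\begin{equation}\label{eq:UV}
V_n:=\sum_{k\le n}Q_nS_{k,n}B_kS_{k-1,n}^{-1}P_n,\qquad
U_n:=(B_n+A_nV_{n-1})A_n^{-1}P_n.
\end{equation}
For $p>0$ we consider the finite expectation condition
\begin{center}
\I{p}\quad the series defining $V_0$ converges in probability, and $\E\|U_0\|^p<\infty$.
\end{center}
Under logarithmic moments the series always converges, as shown after Lemma \ref{lm:good}.

Our main result, Theorem \ref{thm:main}, says that \I1 is necessary and sufficient for the strong law. If \I1 holds, there is a deterministic matrix $L$, commuting with the support of $\mu$, such that
\begin{equation}\label{eq:lln}
T_n=nLS_n+o(n\|S_n\|)\quad\text{a.s.}
\end{equation}
If \I1 fails, then $\limsup\varphi_n(x)/n=\infty$ almost surely for every $x\neq0$. When \I1 holds and $\mu$ is contracting, $L=\ell I$ with $\ell=\E[\tr U_0]$, so the three limits are $|\ell|$, $|\ell|$ and $\ell$. Without contraction $L$ need not be scalar.

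The other moments of $U_0$ govern the other scales. For $0<p<1$, \I{p} is equivalent to $T_n=o(n^{1/p}\|S_n\|)$ a.s.\ (Theorem \ref{thm:small}). For contracting $\mu$ and $1<p<2$, it is equivalent to the existence of $\ell\in\R$ with
\[
T_n=n\ell S_n+o(n^{1/p}\|S_n\|)\quad\text{a.s.}
\]
(Theorem \ref{thm:mz}). For contracting $\mu$, condition \I2 implies a central limit theorem and a law of the iterated logarithm for $\psi_n(x)$. The variance then vanishes exactly when $B_1=\ell A_1+XA_1-A_1X$ for a fixed matrix $X$ (Theorem \ref{thm:clt}). We do not claim that \I2 is necessary for these two laws.

Finally, for contracting $\mu$, integrability of $\xi$ implies \I1 and $\ell=\E\xi$ (Theorem \ref{thm:xi}). So Wang's formula is correct whenever $\xi$ is integrable, without either of the moment hypotheses in \cite{Wang}. Integrability of $\xi$ is not necessary (Example \ref{ex:cob}). For compactly supported contracting $\mu$ on $SL(2,\R)$, the strong law holds for all bounded $B_1$ if and only if $1/|\langle\wt z_0,z_0\rangle|$ is integrable, and this fails whenever $\mu$ is symmetric (Theorem \ref{thm:sl2}).

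\subsection{Key Ideas}
On the subspace $Z_0$, the product $T_n$ is $S_n$ times an ergodic sum, plus boundary terms involving $V_0$ and $V_n$. Unlike $\xi$, the summands depend only on the past, and we show that their average does too. Since $S_n$ and $T_n$ depend only on the future, we may vary the past. The averages on the different subspaces $Z_0$ then fit together into one matrix $L$.

For necessity, we show that a large value of $\|U_n\|$ is forgotten in bounded time with conditional probability at least $1/2$. This takes the place of independence in the second Borel--Cantelli lemma.

For the fluctuations we cut the product into i.i.d.\ blocks which are, up to sign, positive matrices in a suitable basis. The construction is a variant of Gou\"ezel's pivoting method \cite{Gou}. P\'eneau \cite{Pen} used that method to extract independent aligned blocks from matrix products without moment assumptions. We give a separate proof because we also need to control the time to the next cut conditionally on the past.

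\subsection{Outline}
Section \ref{sec:mot} interprets $T_n$ and $U_n$. Sections \ref{sec:z} and \ref{sec:ind} collect estimates and identities. Necessity is proved in Section \ref{sec:nec} and the strong law in Section \ref{sec:lln}. Section \ref{sec:blocks} constructs the blocks, which Section \ref{sec:fluct} applies to the fluctuations. Section \ref{sec:xi} returns to $\xi$, and Section \ref{sec:ex} contains examples.

\subsection{Notations and Basic Definitions}
The pairs $(A_n,B_n)$ are the coordinates of a product space $(\Omega,\Pb)$ with shift $\sigma$, and $\F_n$ is the completed $\sigma$-field generated by the coordinates up to $n$. The \emph{past} and the \emph{future} are the coordinates with $n\le0$ and $n\ge1$. Norms are Euclidean, and $M^*$ is the transpose of $M$. Constants in almost sure $O(\cdot)$ estimates may be random.

Let $\mathcal S_\mu$ be the closed semigroup generated by the support of $\mu$. We call $\mu$ \emph{strongly irreducible} if $\mathcal S_\mu$ preserves no finite union of non-zero proper subspaces. The \emph{index} $r$ is the least rank of a non-zero matrix in the closure of $\R\mathcal S_\mu$, and $\mu$ is \emph{contracting} if $r=1$. The law $\mu^*$ of $A_1^*$ is strongly irreducible with the same index.

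\section{Motivations}\label{sec:mot}
This section is informal and is not used in the proofs.

\subsection{Block Triangular Products}
The product of the matrices $\left(\begin{smallmatrix}A_k&B_k\\0&A_k\end{smallmatrix}\right)$ is $\left(\begin{smallmatrix}S_n&T_n\\0&S_n\end{smallmatrix}\right)$. Under logarithmic moments, Furstenberg and Kifer \cite{FK} and Hennion \cite{Hen} determine its exponential growth, which gives $\|T_n\|\le e^{o(n)}\|S_n\|$. Limit theorems for reducible products with a simple top exponent are proved by Barrientos and Malicet \cite{BM}. Here the top exponent is never simple, and our results describe the polynomial correction which this causes.

\subsection{Differentiating Furstenberg's Formula}
Let $r=1$, and suppose that the limit direction $z_n(\epsilon)$ for the matrices $A_k+\epsilon B_k$ is differentiable at $\epsilon=0$. Formally, its derivative is $V_nz_n$, and $\tr U_n$ is the derivative of $\log\|(A_n+\epsilon B_n)z_{n-1}(\epsilon)\|$. Thus $\E[\tr U_0]$ is the formal derivative of Furstenberg's formula for the Lyapunov exponent. We make no claim about differentiability of the exponent, which need not even be defined under our hypotheses.

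\section{Two Random Subspaces $Z_n$ and $\wt Z_n$}\label{sec:z}
In this section we derive what we need about $S_n$ from the following classical theorem, which has no moment hypothesis.

\begin{thm}[{\cite[Theorem III.3.1]{BL}}]\label{thm:BL}
Let $g_1,g_2,\dots$ be i.i.d.\ invertible matrices whose law is strongly irreducible of index $r$. Almost surely, all limit points of $g_1\cdots g_n/\|g_1\cdots g_n\|$ have rank $r$ and the same range.
\end{thm}

Applied to $A_nA_{n-1}\cdots$ and to $A_{n+1}^*A_{n+2}^*\cdots$, this defines $r$-dimensional subspaces $Z_n$ and $\wt Z_n$. The first is $\F_n$-measurable, the second is independent of $\F_n$, and
\[
A_nZ_{n-1}=Z_n,\qquad A_n\wt Z_{n-1}^\perp=\wt Z_n^\perp.
\]
Let $\wt P_n$ be the orthogonal projection onto $\wt Z_n$. The next lemma is Furstenberg's classical properness argument; see also \cite[Chapter 4]{BQ}.

\begin{lemma}\label{lm:proper}
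If the law of a random non-zero subspace $F$ is stationary for $\mu$ or for $\mu^*$, then $\Pb(F\subset H)=0$ for every proper subspace $H$. This applies to $Z_0$ and $\wt Z_0$.
\end{lemma}
\begin{proof}
Suppose not, and consider the subspaces $H$ of least dimension with $\Pb(F\subset H)>0$. The corresponding events are almost surely disjoint, so their probability is maximised by a finite non-empty family. The identity $\Pb(F\subset H)=\int\Pb(F\subset A^{-1}H)\,d\mu(A)$ shows that this family is invariant, a contradiction. The case of $\mu^*$ is identical.
\end{proof}

Note that $1/\|S_{m,n}^{-1}P_n\|$ is the minimum of $\|S_{m,n}x\|$ over unit vectors $x\in Z_m$. Define
\[
\Theta_m:=\sup_{n\ge m}\|S_{m,n}\|\,\|S_{m,n}^{-1}P_n\|\ge1,\qquad
e_{m,n}:=\frac{\|S_{m,n}(I-\wt P_m)\|}{\|S_{m,n}\|}\le1,
\]
\[
\rho_{m,n}:=\|A_nQ_{n-1}S_{m,n-1}\|\,\|S_{m,n}^{-1}P_n\|\qquad(m<n).
\]
As $n\to\infty$, the limit points of $S_{m,n}/\|S_{m,n}\|$ have kernel $\wt Z_m^\perp$. Hence $e_{m,n}\to0$ almost surely. The sequence $(e_{m,n})_n$ is independent of $\F_m$. The identities $Q_nS_{m,n}=Q_nA_nQ_{n-1}S_{m,n-1}$ and $A_nP_{n-1}=S_{m,n}S_{m,n-1}^{-1}P_{n-1}$ give
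\begin{equation}\label{eq:two}
\|Q_nS_{m,n}\|\,\|S_{m,n}^{-1}P_n\|\le\rho_{m,n},\qquad
\|A_nP_{n-1}\|\,\|S_{m,n-1}\|\le\Theta_m\|S_{m,n}\|.
\end{equation}

\begin{lemma}\label{lm:z}
The following statements hold.
\begin{enumerate}
\item There is a function $\varpi$, with $\varpi(t)\to0$ as $t\to0$, such that for every matrix $w\ne0$ and unit vector $x$, each of the events
\[
\|wP_0\|\le t\|w\|,\qquad\|\wt P_0w\|\le t\|w\|,\qquad\inf_n\|S_nx\|/\|S_n\|\le t
\]
has probability at most $\varpi(t)$.
\item There is a constant $\kappa$ with $\|S_{m,n}P_m\|\,\|S_{m,n}^{-1}P_n\|\le\kappa$ a.s.\ for all $m\le n$.
\item $\Pb(\Theta_m\ge K\mid\F_m)\le\varpi(\kappa/K)$. Almost surely $\R^d=Z_m\oplus\wt Z_m^\perp$, and the projection $\Pi_m$ onto $Z_m$ along $\wt Z_m^\perp$ satisfies $\|\Pi_m\|\le\Theta_m$.
\item $\rho_{l,n}\le\rho_{l,m}\rho_{m,n}$ for $l<m<n$, and $\rho_{m,n}\le2\Theta_m^3(e_{m,n}+e_{m,n-1})$.
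\item If $r=1$, then $S_n/\|S_n\|=\pm z_n\wt z_0^{\,*}+o(1)$ a.s.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $f(x)$ be one of $\|P_0x\|$, $\|\wt P_0x\|$ and $\inf_n\|S_nx\|/\|S_n\|$. It is $1$-Lipschitz, and by Lemma \ref{lm:proper} it is almost surely positive for each unit $x$. If $x_j\to x$ and $t_j\to0$, then
\[
\Pb(f(x_j)\le t_j)\le\Pb(f(x)\le t_j+\|x_j-x\|)\to0.
\]
By compactness, $\sup_x\Pb(f(x)\le t)\to0$. For the claims about $w$, take $x$ to be a top singular vector of $w$.

(b) The norm one, rank $r$ matrices in the closure of $\R\mathcal S_\mu$ form a compact set $\Gamma$, because $r$ is minimal. So their $r$-th singular values are at least some $c>0$. Write $Z_m=\operatorname{im}\pi$ with $\pi\in\Gamma$, and let $g=S_{m,n}$. A unit vector $x\in Z_m$ equals $\pi v$ with $v\perp\ker\pi$ and $1\le\|v\|\le1/c$. Since $g\pi/\|g\pi\|\in\Gamma$ has the same kernel as $\pi$, we get $c\|g\pi\|\le\|gx\|\le\|g\pi\|/c$. Take $\kappa=c^{-2}$.

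(c) The first claim follows from (b), and from (a) applied conditionally on $\F_m$ to a unit vector of $Z_m$. As $\Theta_m<\infty$ and $e_{m,n}\to0$, the subspaces $Z_m$ and $\wt Z_m^\perp$ meet only at $0$. Moreover
\[
\|\Pi_mx\|\le\Theta_m\|S_{m,n}\Pi_mx\|/\|S_{m,n}\|\le\Theta_m(\|x\|+o(1)).
\]

(d) The matrix $M=A_nQ_{n-1}S_{m,n-1}$ vanishes on $Z_m$. Thus $MS_{l,m}=MQ_mS_{l,m}$, while $S_{l,n}^{-1}P_n=S_{l,m}^{-1}P_mS_{m,n}^{-1}P_n$. With \eqref{eq:two} this proves the first inequality. For the second, write
\[
M=(S_{m,n}-A_nP_{n-1}S_{m,n-1})(I-\wt P_m)(I-\Pi_m),
\]
and use \eqref{eq:two} and $\|I-\Pi_m\|\le2\Theta_m$.

(e) We have $\|Q_nS_n\|\le\rho_{0,n}\|S_n\|$, and both $\rho_{0,n}$ and $e_{0,n}$ tend to $0$. Hence $S_n=P_nS_n\wt P_0+o(\|S_n\|)$.
\end{proof}

We shall also use a standard consequence of L\'evy's zero-one law.

\begin{lemma}\label{lm:levy}
Let $E_n$ be arbitrary events. Almost surely, if $\Pb(E_n\mid\F_n)\ge1/2$ infinitely often, then $E_n$ occurs infinitely often.
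\end{lemma}
\begin{proof}
For each $m$, the sequence $\Pb(\bigcup_{k\ge m}E_k\mid\F_n)$ converges almost surely to the indicator of $\bigcup_{k\ge m}E_k$.
\end{proof}

\section{Inductive Formulas}\label{sec:ind}
In this section we relate $T_n$ to $U_n$ and $V_n$. The partial sums of the series in \eqref{eq:UV} are $V_{m,n}:=Q_nT_{m,n}S_{m,n}^{-1}P_n$. For $l\le m\le n$ we have
\begin{equation}\label{eq:cocycle}
T_{l,n}=T_{m,n}S_{l,m}+S_{m,n}T_{l,m},
\end{equation}
and therefore
\begin{equation}\label{eq:Vrec}
V_{l,n}=V_{m,n}+Q_nS_{m,n}V_{l,m}S_{m,n}^{-1}P_n.
\end{equation}
When the series converges in probability, $U_n$ and $V_n$ are stationary and $\F_n$-measurable. We then write
\[
H_n:=P_nU_n,\qquad W_n:=\|U_n\|,\qquad\Sigma_n:=\sum_{k=1}^n\tr U_k.
\]

\begin{lemma}\label{lm:ind}
Suppose that the series converges in probability. Then $V_n=Q_nU_n$, and for $m<n$,
\begin{align}
U_n&=\big(T_{m,n}-A_nP_{n-1}T_{m,n-1}+A_nQ_{n-1}S_{m,n-1}V_m\big)S_{m,n}^{-1}P_n,\label{eq:U}\\
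T_{m,n}P_m&=V_nS_{m,n}P_m-S_{m,n}V_m+S_{m,n}\sum_{k=m+1}^nS_{m,k}^{-1}H_kS_{m,k}P_m.\label{eq:tele}
\end{align}
If $r=1$ and $m\ge0$, the sum in \eqref{eq:tele} equals $(\Sigma_n-\Sigma_m)P_m$.
\end{lemma}
\begin{proof}
Letting $l\to-\infty$ in \eqref{eq:Vrec} gives
\begin{equation}\label{eq:Vlim}
V_n=V_{m,n}+Q_nS_{m,n}V_mS_{m,n}^{-1}P_n.
\end{equation}
For $m=n-1$ this reads $V_n=Q_nU_n$. Substituting \eqref{eq:Vlim} for $V_{n-1}$ in the definition of $U_n$ gives \eqref{eq:U}. Since $U_k=V_k+H_k$, that definition also gives
\[
B_kS_{m,k-1}P_m=(V_k+H_k)S_{m,k}P_m-A_kV_{k-1}S_{m,k-1}P_m.
\]
Multiply by $S_{k,n}$ and sum over $k$ to obtain \eqref{eq:tele}. If $r=1$, then $H_k=(\tr U_k)P_k$.
\end{proof}

As in \cite[Section 10]{Wang}, we may replace $B_n$ by $B_n-\ell A_n$. This replaces $T_n$ by $T_n-n\ell S_n$ and $U_n$ by $U_n-\ell P_n$, and leaves $V_{m,n}$ unchanged. We call this \emph{centring}. It does not affect \I{p}.

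\section{Necessity of the Finite Expectation Condition}\label{sec:nec}
In this section we show that a growth bound for a single vector forces \I{p}. We begin with a zero-one law.

\begin{lemma}\label{lm:01}
Let $\alpha>0$. If for some $x\ne0$ we have $\|T_nx\|=O(n^\alpha\|S_n\|)$ with positive probability, then $\|T_n\|=O(n^\alpha\|S_n\|)$ almost surely.
\end{lemma}
\begin{proof}
The subspace $F:=\{v:\|T_nv\|=O(n^\alpha\|S_n\|)\}$ depends only on the future. Since $T_nv=T_{1,n}A_1v+S_{1,n}B_1v$, and $\|S_{1,n}\|$ is comparable with $\|S_n\|$, we have $F\circ\sigma=A_1F$. So $\dim F$ is almost surely constant, and the law of $F^\perp$ is $\mu^*$-stationary. If $\dim F<d$, Lemma \ref{lm:proper} gives $\Pb(x\in F)=\Pb(F^\perp\subset x^\perp)=0$.
\end{proof}

Given constants $\alpha$, $K\geq1$ and $N_0$, call a time $m$ \emph{good} if
\[
\Theta_m\le K,\qquad\|T_{m,n}\|\le K(n-m)^\alpha\|S_{m,n}\|\ \ (n\ge m),\qquad\rho_{m,n}\le\tfrac14\ \ (n\ge m+N_0).
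\]

\begin{lemma}\label{lm:good}
Suppose $\|T_n\|=O(n^\alpha\|S_n\|)$ almost surely. Then $K$ and $N_0$ can be chosen so that $\Pb(m\text{ is good}\mid\F_m)\ge1/2$. Good times then have positive density in both time directions. If $m$ is good and $[m,n)$ contains $i\ge1$ good times, then
\[
\rho_{m,n}\le4K^3\,4^{-\lfloor(i-1)/N_0\rfloor}.
\]
In particular $\rho_{0,n}$ almost surely decays exponentially.
\end{lemma}
\begin{proof}
The second condition in the definition is independent of $\F_m$. So Lemma \ref{lm:z}(c) lets us choose $K$, and Lemma \ref{lm:z}(d) then lets us choose $N_0$. The density statement is the ergodic theorem. Split $[m,n]$ at every $N_0$-th good time and use submultiplicativity. The last piece contributes at most $4K^3$, and each other piece at most $1/4$.
\end{proof}

Taking $B_n=0$ shows that $\rho_{0,n}$ always decays exponentially. If $\log(\|A_1\|\|A_1^{-1}\|)$ is integrable, Kingman's theorem for $\sigma$ and $\sigma^{-1}$ gives the same for $\rho_{-n,0}$. For $k<0$, the $k$-th term of the series for $V_0$ has norm at most $\rho_{k,0}\|B_kA_k^{-1}\|$. So the series converges almost surely if $\log^+\|B_1A_1^{-1}\|$ is integrable as well. This covers the hypotheses of \cite{Wang}.

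\begin{prop}\label{prop:nec}
Let $p>0$. If for some $x\ne0$ we have $\|T_nx\|=O(n^{1/p}\|S_n\|)$ with positive probability, then \I{p} holds.
\end{prop}
\begin{proof}
Apply Lemmas \ref{lm:01} and \ref{lm:good} with $\alpha=1/p$. Let $0>m_1>m_2>\cdots$ be the negative good times, so that $|m_i|=O(i)$. By \eqref{eq:Vrec} and \eqref{eq:two},
\[
\|V_{m_{i+1},0}-V_{m_i,0}\|\le\rho_{m_i,0}\,K^2|m_{i+1}|^\alpha,
\]
which is summable. By stationarity, for every $n$ the matrices $V_{l,n}$ almost surely have a limit $V_n$ as $l\to-\infty$ through good times. These limits are stationary and satisfy \eqref{eq:Vlim}. Thus $\|V_0-V_{m,0}\|\le\rho_{m,0}\|V_m\|$. The right side has the law of $\rho_{0,|m|}\|V_0\|$, so the series converges in probability.

If $m$ is good and $n\ge m+N_0$, then \eqref{eq:U} and \eqref{eq:two} give
\begin{equation}\label{eq:forget}
W_n\le2K^3(n-m)^\alpha+\tfrac14W_m.
\end{equation}
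For $n\ge1$ let $E_n:=\{4K^3n^\alpha<W_n\le8K^3n^\alpha\}\in\F_n$. If $E_m$ occurs and $m$ is good, \eqref{eq:forget} excludes $E_n$ for every $n\ge m+N_0$. So there are at most $N_0$ such times $m$, and
\[
\tfrac12\sum_{m\ge1}\Pb(E_m)\le\sum_{m\ge1}\Pb(E_m,\ m\text{ is good})\le N_0.
\]
By stationarity, $\sum_m\Pb(E_m)$ is the expected number of $m\ge1$ with $4K^3m^\alpha<W_0\le8K^3m^\alpha$. That number is at least $(2^p-1)(W_0/8K^3)^p-1$. Hence $\E W_0^p<\infty$.
\end{proof}

\section{Asymptotic Behaviour of $T_n$}\label{sec:lln}
In this section we prove the main theorem. The first step is a random ergodic theorem in the style of Beck and Schwartz \cite{BS}, combined with Hopf's comparison of forward and backward averages.

\begin{lemma}\label{lm:erg}
Under \I1, the averages $\frac1n\sum_{k=1}^nS_k^{-1}H_kS_kP_0$ converge almost surely to an $\F_0$-measurable matrix $\Lambda=P_0\Lambda P_0$, and $\tr\Lambda=\E[\tr U_0]$.
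\end{lemma}
\begin{proof}
Let $\mathcal H^q$ be the space of random matrices $f\in L^q$ with $f=P_0fP_0$. The operator $\mathcal Uf:=A_1^{-1}(f\circ\sigma)A_1P_0$ is invertible on $\mathcal H^q$, and for $k\ge0$,
\[
\mathcal U^kf=S_k^{-1}(f\circ\sigma^k)S_kP_0,\qquad
\mathcal U^{-k}f=S_{-k,0}(f\circ\sigma^{-k})S_{-k,0}^{-1}P_0.
\]
Lemma \ref{lm:z}(b) gives the pointwise bound $\|\mathcal U^kf\|\le\kappa\|f\circ\sigma^k\|$ for all $k\in\mathbb Z$.

Consider the set of $f\in\mathcal H^1$ for which the two averages $\frac1n\sum_{k=1}^n\mathcal U^{\pm k}f$ converge almost surely to a common limit. It is closed, by the pointwise bound and the maximal ergodic inequality. It contains $f_0+(I-\mathcal U)f_1$ whenever $f_0,f_1\in\mathcal H^2$ and $\mathcal Uf_0=f_0$, because $f_1\circ\sigma^{\pm n}=o(n)$. By the mean ergodic theorem for power bounded operators on a Hilbert space, these elements are dense in $\mathcal H^2$, hence in $\mathcal H^1$. So the set is all of $\mathcal H^1$.

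Take $f=H_0$. Its backward averages are $\F_0$-measurable, so the common limit $\Lambda$ is too. Finally $\tr\mathcal U^kH_0=\tr U_k$, and Birkhoff's theorem gives the trace.
\end{proof}

\begin{thm}\label{thm:main}
Let $\mu$ be strongly irreducible of index $r$, and let $x\ne0$.
\begin{enumerate}
\item If \I1 holds, there is a deterministic matrix $L$, commuting with the support of $\mu$, such that
\[
T_n=nLS_n+o(n\|S_n\|)\quad\text{a.s.}
\]
It has the form $L=\ell I+bJ$, where $\ell=\E[\tr U_0]/r$, $b\in\R$, and either $b=0$ or $J^2=-I$. If $r$ is odd, then $b=0$. Almost surely,
\[
\frac{\|T_n\|}{n\|S_n\|}\to\sqrt{\ell^2+b^2},\qquad
\frac{\varphi_n(x)}n\to\sqrt{\ell^2+b^2},\qquad
\frac{\psi_n(x)}n\to\ell,
\]
provided, when $b\neq0$, that these are computed in an inner product for which $J$ is orthogonal.
\item If \I1 fails, then almost surely
\[
\limsup_{n\to\infty}\frac{\|T_n\|}{n\|S_n\|}=\limsup_{n\to\infty}\frac{\varphi_n(x)}n=\infty.
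\]
If moreover $\mu$ is contracting, then $\limsup|\psi_n(x)|/n=\infty$ almost surely.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Since $V_0$ is integrable, $V_n=o(n)$ almost surely. By \eqref{eq:tele} and Lemma \ref{lm:erg},
\begin{equation}\label{eq:onZ}
(T_n-nS_n\Lambda)P_0=o(n\|S_n\|)\quad\text{a.s.}
\end{equation}
Consider the deterministic linear space
\[
\mathcal G:=\{(v,v')\in\R^d\times\R^d:\ T_nv-nS_nv'=o(n\|S_n\|)\text{ a.s.}\}.
\]
The pair $(Z_0,\Lambda)$ depends on the past, while $S_n$ and $T_n$ depend on the future. By \eqref{eq:onZ} and Fubini's theorem, for almost every past $\mathcal G$ contains all $(v,\Lambda v)$ with $v\in Z_0$. By Lemma \ref{lm:z}(a), $(0,v')\in\mathcal G$ forces $v'=0$. So $\mathcal G$ is the graph of a linear map $L$ defined on a non-zero subspace.

If $(v,v')\in\mathcal G$, then almost surely
\[
T_{1,n}A_1v-(n-1)S_{1,n}A_1v'=T_nv-nS_nv'+S_{1,n}(A_1v'-B_1v)=o(n\|S_{1,n}\|).
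\]
Hence $(Av,Av')\in\mathcal G$ for $\mu$-almost every $A$, and by continuity for every $A$ in the support. By irreducibility, $L$ is defined on all of $\R^d$, and it commutes with the support. Applying the definition of $\mathcal G$ to a basis proves \eqref{eq:lln}. We also have $\Lambda=LP_0$, so $L$ preserves $Z_0$.

If $q$ is an irreducible real factor of the characteristic polynomial of $L$, then $\ker q(L)$ is non-zero and invariant. So $q(L)=0$, and $L=\ell I+bJ$ for some real $\ell$, with $b=0$ or $J^2=-I$. If $b\ne0$, then $J$ is a complex structure on $Z_0$, so $r$ is even and $\tr(JP_0)=0$. In both cases $r\ell=\tr\Lambda=\E[\tr U_0]$.

If $b\neq0$, then $J$ is orthogonal for the inner product $\langle v,w\rangle+\langle Jv,Jw\rangle$. When $J$ is orthogonal or $b=0$, we have $\|Lv\|^2=(\ell^2+b^2)\|v\|^2$ and $\langle v,Lv\rangle=\ell\|v\|^2$. The three limits now follow from \eqref{eq:lln}, since $\|S_n\|=O(\|S_nx\|)$ almost surely.

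(b) The first claim follows from Proposition \ref{prop:nec}. Let $r=1$. By Lemma \ref{lm:z}(e),
\[
\langle S_ky,S_kv\rangle/\|S_k\|^2\to\langle\wt z_0,y\rangle\langle\wt z_0,v\rangle
\]
almost surely, uniformly over unit vectors $y,v$. By Lemma \ref{lm:z}(a), there are therefore $k$ and $c,C>0$ such that, for every unit $y$ and every $v$, with probability at least $1/2$,
\[
|\langle S_ky,S_kv\rangle|\ge c\|v\|\,\|S_ky\|^2\quad\text{and}\quad\|T_kS_k^{-1}\|\le C.
\]
Apply this after time $n$, with $y=S_nx/\|S_nx\|$ and $v=T_nx/\|S_nx\|$. By \eqref{eq:cocycle},
\[
\Pb\big(|\psi_{n+k}(x)|\ge c\varphi_n(x)-C\ \big|\ \F_n\big)\ge\tfrac12.
\]
For each $M$, Lemma \ref{lm:levy} now shows that $|\psi_{n+k}(x)|\ge Mn$ infinitely often, almost surely.
\end{proof}

\begin{thm}\label{thm:small}
Let $\mu$ be strongly irreducible and $0<p<1$. Then \I{p} holds if and only if $T_n=o(n^{1/p}\|S_n\|)$ almost surely.
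\end{thm}
\begin{proof}
Necessity of \I{p} is Proposition \ref{prop:nec}. Under \I{p} we have $\sum_k\E\min(1,k^{-1/p}W_k)<\infty$. So $\sum_kk^{-1/p}W_k$ converges almost surely, and $\sum_{k=1}^nW_k=o(n^{1/p})$ by Kronecker's lemma. By \eqref{eq:tele} and Lemma \ref{lm:z}(b), $T_nP_0=o(n^{1/p}\|S_n\|)$. By Fubini's theorem, the deterministic space of $v$ with $T_nv=o(n^{1/p}\|S_n\|)$ a.s.\ contains $Z_0$ almost surely. It is $\R^d$ by Lemma \ref{lm:proper}.
\end{proof}

\section{Cutting the Product into Positive Blocks}\label{sec:blocks}
In this section $\mu$ is contracting. We place provisional marks on the time axis, delete those that later turn out to be badly aligned, and cut the product at the marks which survive.

Let $\nu$ be the law of $Z_0$. Fix a unit vector $u$ whose direction lies in the support of $\nu$, and let $Q_u:=I-uu^*$. Put $\beta:=1/100$, and choose $\delta\in(0,1/2)$ with $\varpi(2\delta)\le\beta$. Put
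\[
\epsilon:=(\delta^2/18d)^2,\qquad c:=\tfrac12\Pb(\|Q_uz_0\|<\epsilon/2)>0,
\]
and choose $k_0$ with $(1-c)^{k_0}\le\beta$. Define two sets of invertible matrices:
\[
\K:=\{g:\|gu\|\ge\delta\|g\|\},\qquad
\K^+:=\{g:\|gu\|\ge\delta^2\|g\|,\ \|Q_ug\|\le\epsilon\|g\|\}.
\]

\begin{lemma}\label{lm:pos}
There is a basis of $\R^d$ in which every element of $\K^+$ is a non-zero scalar multiple of a matrix with entries in $[1,2]$.
\end{lemma}
\begin{proof}
Let $g\in\K^+$ have norm one. Then $a:=\langle u,gu\rangle$ satisfies $|a|\ge\delta^2-\epsilon\ge\delta^2/2$. With $M:=uu^*+\epsilon^{-1/2}Q_u$,
\[
MgM^{-1}-auu^*=\epsilon^{1/2}uu^*gQ_u+\epsilon^{-1/2}Q_uguu^*+Q_ugQ_u
\]
has norm at most $3\sqrt\epsilon$. Take an orthonormal basis in which $u=(1,\dots,1)/\sqrt d$. The entries of $\frac{3d}{2a}MgM^{-1}$ are then within $9d\sqrt\epsilon/\delta^2=1/2$ of $3/2$.
\end{proof}

\begin{lemma}\label{lm:N}
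For all large $N$,
\begin{enumerate}
\item $\Pb(S_Ng\in\K^+)\ge c$ for every $g\in\K$;
\item for all invertible $w_0,\dots,w_{k_0}$, the probability that $w_iS_{lN}\notin\K$ for some $0\le i\le k_0$ and $1\le l\le k_0$ is at most $2\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\sigma$ is mixing, $Z_N$ and $\wt Z_0$ are asymptotically independent. By the portmanteau theorem and compactness of the sphere,
\[
\liminf_{N\to\infty}\ \inf_{\|x\|=1}\Pb\big(\|Q_uz_N\|<\epsilon/2,\ |\langle\wt z_0,x\rangle|>2\delta\big)\ge2c(1-\beta)>c.
\]
Let $g\in\K$ have norm one, and take $x=gu/\|gu\|$. On the displayed event, $\pi:=z_N\wt z_0^{\,*}g$ satisfies $\|\pi\|\le1$, $\|\pi u\|\ge2\delta^2$ and $\|Q_u\pi\|\le\frac\epsilon2\|\pi\|$. So every invertible matrix within $\epsilon\delta^2/2$ of $\pm\pi$ lies in $\K^+$. Now use Lemma \ref{lm:z}(e).

(b) We may assume $\|w_i\|=1$. Choose $t>0$ with $(k_0+1)^2\varpi(t)\le\beta/2$. For large $N$, outside an event of probability $2\beta$, the following hold for all $i,l$:
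\[
|\langle\wt z_0,u\rangle|>2\delta,\qquad\|w_iz_{lN}\|>t,\qquad
\min_\pm\big\|S_{lN}/\|S_{lN}\|\pm z_{lN}\wt z_0^{\,*}\big\|\le t\delta/2.
\]
Then $g=w_iS_{lN}/\|S_{lN}\|$ satisfies $\|gu\|\ge\frac32\delta\|w_iz_{lN}\|\ge\delta\|g\|$.
\end{proof}

Fix such an $N$. We keep an increasing list of \emph{marks}, updated at multiples of $N$. At time $0$ it consists of the mark $0$. If its last mark at time $n-N$ is $m$, the update at time $n$ is as follows.
\begin{itemize}
\item If $S_{m,n}\in\K^+$, append the mark $n$.
\item Otherwise, delete marks from the end (possibly none) until the last mark $m'$ satisfies $S_{m',n}\in\K$. If this empties the list, start a new list with the mark $n$.
\end{itemize}
Consecutive marks $m<m'$ satisfy $S_{m,m'}\in\K^+$. After the update at time $n$, the last mark $m$ satisfies $S_{m,n}\in\K$, because $I\in\K$. By Lemma \ref{lm:N}(a), each update therefore creates a mark with conditional probability at least $c$.

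Let $D\le\infty$ be the stopping time at which the mark $0$ is deleted. While a mark is in the list, the marks before it are never examined. Hence, from the creation of a mark $n$ until its deletion at time $n+D\circ\sigma^n$, the list from that mark onwards evolves as the list for the shifted sequence.

\begin{lemma}\label{lm:D}
We have $\Pb(D<\infty)\le1/20$, and $\E[e^{\lambda D};D<\infty]\le1/2$ for small $\lambda>0$.
\end{lemma}
\begin{proof}
Let $\mathcal N$ count the marks created before time $D$, including $0$. Put $\Phi_n:=2^{\mathcal N}\mathbf 1_{\{D\le nN\}}$ and $\phi_n:=\E\Phi_n$, so that $\phi_0=0$. Call a mark a \emph{child} if it is appended when $0$ is the last mark. The children $s_1<s_2<\cdots$ are stopping times, and
\[
\Phi_{n+1}\le2\cdot\mathbf 1_{\{D<\infty\}}\prod_{i:\,s_i<\infty}\Phi_n\circ\sigma^{s_i}.
\]
We bound the expectation of the product on $\{D<\infty\}$ according to the number of children.

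\emph{No child.} Either the first $k_0$ updates create no mark, or $S_{lN}\notin\K$ for some $1\le l\le k_0$. By Lemma \ref{lm:N}(b), the contribution is at most $3\beta$.

\emph{One child.} Let it be created at $s=s_1$ and deleted at $t$. If $D>t+k_0N$, the $k_0$ updates after $t$ create no mark. This contributes at most $\beta\phi_n$. Otherwise $w_iS_s\notin\K$ for some $0\le i\le k_0$, where $w_i:=S_{s,t+iN}$. Both the $w_i$ and $\Phi_n\circ\sigma^s$ are functions of the coordinates after $s$, which on $\{s<\infty\}$ are independent of $\F_s$. For fixed matrices $w_i$,
\[
\Pb(s<\infty,\ w_iS_s\notin\K\text{ for some }i)\le\Pb(k_0N<s<\infty)+2\beta\le3\beta.
\]
So the total contribution of this case is at most $4\beta\phi_n$.

\emph{Exactly $j\ge2$ children.} Each child is deleted before the next is created. By the strong Markov property at $s_j,\dots,s_1$, the contribution is at most $\phi_n^j$.

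Thus
\[
\phi_{n+1}\le2\Big(3\beta+4\beta\phi_n+\sum_{j\ge2}\phi_n^j\Big).
\]
By induction $\phi_n\le1/10$ for all $n$. So $\E[2^{\mathcal N};D<\infty]\le1/10$, which gives the first claim. The number of marks created in $n$ updates dominates a binomial variable, so
\[
\Pb(nN<D<\infty)\le\Pb(\operatorname{Bin}(n,c)\le cn/2)+2^{-cn/2}.
\]
This decays exponentially, and the second claim follows by dominated convergence.
\end{proof}

Let $\tau_0<\tau_1<\cdots$ be the marks which are never deleted. For $k\ge0$ let $\Delta_k:=\min\{\tau_j:\tau_j>k\}-k$.

\begin{prop}\label{prop:blocks}
There is $\lambda>0$ with $\E[e^{\lambda\Delta_k}\mid\F_k]\le6$ for all $k\geq 0$. The blocks
\[
\mathbf w_j:=((A_k,B_k))_{\tau_{j-1}<k\le\tau_j},\qquad j\ge1,
\]
are i.i.d., with the law of $\mathbf w_1$ conditioned on $D=\infty$. Their mean length $\bar\tau$ is finite, and $S_{\tau_{j-1},\tau_j}\in\K^+$.
\end{prop}
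\begin{proof}
Starting from $k$, wait for the next mark to be created. If it is later deleted, wait from then for the next one, and so on. Each attempt fails with probability at most $1/20$, so this ends at a permanent mark. Each wait is at most $N$ plus $N$ times a geometric variable of parameter $c$, in conditional law. For small $\lambda$ its conditional exponential moment is thus at most $3/2$. By Lemma \ref{lm:D} and the strong Markov property,
\[
\E[e^{\lambda\Delta_k}\mid\F_k]\le\sum_{i\ge0}(3/2)^{i+1}2^{-i}=6.
\]

The event $\{\tau_j=n\}$ is the intersection of $\{D\circ\sigma^n=\infty\}$ with the $\F_n$-event that the list at time $n$ has $j+1$ marks and ends with $n$. On this intersection the list is $\tau_0,\dots,\tau_j$, and $\mathbf w_{j+1}=\mathbf w_1\circ\sigma^n$. So $\mathbf w_{j+1}$ has the stated law and is independent of the earlier blocks. Finally $\bar\tau=\E[\Delta_0\mid D=\infty]<\infty$, and $\tau_{j-1},\tau_j$ are consecutive in the list.
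\end{proof}

\section{Fluctuations of $T_n$}\label{sec:fluct}
In this section $\mu$ is contracting. We first reduce $T_n$ to the scalar sum $\Sigma_n$, and then reduce $\Sigma_n$ to a martingale.

\begin{lemma}\label{lm:scalar}
Under \I1, $T_n=\Sigma_nS_n+O\big((1+W_n)\|S_n\|\big)$ almost surely.
\end{lemma}
\begin{proof}
On $Z_0$ this is \eqref{eq:tele}, so it remains to treat a unit vector $v\in\wt Z_0^\perp$. By Theorem \ref{thm:main}, Lemma \ref{lm:good} applies with $\alpha=1$. Let $0<n_1<n_2<\cdots$ be the positive good times, so that $n_i=O(i)$. Since $S_nv=(I-\Pi_n)Q_nS_nv$, we have
\[
\|S_{n_i}v\|\le2K\rho_{0,n_i}\|S_{n_i}z_0\|.
\]
For $n_i\le n<n_{i+1}$ it follows that $\|S_nv\|\le2K^2\rho_{0,n_i}\|S_n\|$. As $\Sigma_n=O(n)$, we get $\Sigma_nS_nv=o(\|S_n\|)$.

For $n>n_1$, put $n_i':=\min(n_{i+1},n)$. By \eqref{eq:cocycle},
\[
T_nv=S_{n_1,n}T_{n_1}v+\sum_{i:\,n_i<n}S_{n_i',n}T_{n_i,n_i'}S_{n_i}v.
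\]
The first term is $O(\|S_n\|)$. In the sum,
\[
\|S_{n_i',n}\|\le K\|S_{n_i',n}z_{n_i'}\|,\qquad\|T_{n_i,n_i'}\|\le K^2n_{i+1}\|S_{n_i,n_i'}z_{n_i}\|.
\]
So the $i$-th term has norm at most $2K^4n_{i+1}\rho_{0,n_i}\|S_nz_0\|$. These coefficients are summable, and $T_nv=O(\|S_n\|)$.
\end{proof}

Put
\[
g_j:=S_{\tau_{j-1},\tau_j},\qquad h_j:=T_{\tau_{j-1},\tau_j},\qquad
Y_j:=\frac{\|h_j\|}{\|g_j\|},\qquad\overline W_j:=\sum_{k=\tau_{j-1}}^{\tau_j}W_k.
\]

\begin{lemma}\label{lm:moment}
Under \I{p} with $p\geq 1$, we have $\overline W_j=o(j^{1/p})$ almost surely, and $\E Y_1^p<\infty$.
\end{lemma}
\begin{proof}
Let $\widehat W_k:=W_k\Delta_k^2$. As $W_k$ is $\F_k$-measurable, Proposition \ref{prop:blocks} gives
\[
\Pb(\widehat W_k>t)\le6\sum_{i\ge1}e^{-\lambda i}\,\Pb(W_0>t/i^2).
\]
Hence $\sup_k\E\widehat W_k^p<\infty$, and $\widehat W_k=o(k^{1/p})$ by the Borel--Cantelli lemma. For $\tau_{j-1}\le k<\tau_j$ we have $\Delta_k=\tau_j-k$. Therefore
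\[
\overline W_j\le3\max_{\tau_{j-1}\le k\le\tau_j}\widehat W_k.
\]
Since $\tau_j/j\to\bar\tau$, the first claim follows.

By \eqref{eq:tele}, $\|h_jz_{\tau_{j-1}}\|\le2\overline W_j\|g_j\|$. Sum $(\|h_jz_{\tau_{j-1}}\|/\|g_j\|)^p$ over the blocks which start at one of the times $N,2N,\dots,nN$ and have length at most $n$. The sum is at most $2\cdot6^p\sum_{k=0}^{n(N+1)}\widehat W_k^p$, so its expectation is $O(n)$.

For a lower bound, choose $t>0$ with $\varpi(t)\le c/2$. For every $i\ge1$ and every fixed matrix $h$, the $\F_{iN}$-event
\[
\{\text{a mark is created at }iN,\ \text{and }\|hz_{iN}\|\ge t\|h\|\}
\]
has probability at least $c/2$. Whether that mark is permanent, and the block which then follows it, depend only on the coordinates after $iN$. So the expectation of our sum is at least
\[
n\,\frac c2\,t^p\,\Pb(D=\infty)\,\E[Y_1^p;\ \tau_1-\tau_0\le n].
\]
Divide by $n$ and let $n\to\infty$.
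\end{proof}

The next step is Gordin's martingale approximation \cite{Gor}, applied to the variable \eqref{eq:xi} formed from the blocks. Enlarging the probability space, we extend $(\mathbf w_j)$ to an i.i.d.\ sequence indexed by $\mathbb Z$.

\begin{lemma}\label{lm:mart}
Assume \I{p} with $1<p\le2$, and $\E[\tr U_0]=0$. There are a martingale $M_j=d_1+\dots+d_j$ with stationary ergodic differences in $L^p$, and a stationary ergodic sequence $f_j$ in $L^p$, such that almost surely
\begin{equation}\label{eq:mart}
\Sigma_{\tau_j}=M_j+O(1+|f_j|+W_{\tau_j}).
\end{equation}
Moreover $\Sigma_n=M_{j(n)}+o(n^{1/p})$ almost surely, where $j(n):=\max\{j:\tau_j\le n\}\sim n/\bar\tau$.
\end{lemma}
\begin{proof}
Work in the basis of Lemma \ref{lm:pos}, with its own inner product and transposes. A matrix with entries in $[1,2]$ maps the positive cone to a set of diameter at most $\log4$ in Hilbert's projective metric. By Birkhoff's theorem \cite{Bir}, it contracts this metric by the factor $\tanh(\frac14\log4)=\frac13$. Hence there are unique sequences of probability vectors $x_j,y_j$ with $g_jx_{j-1}\in\R x_j$ and $g_j^*y_j\in\R y_{j-1}$. Their entries are at least $1/2d$. Put
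\[
\zeta_j:=\frac{\langle y_j,h_jx_{j-1}\rangle}{\langle y_j,g_jx_{j-1}\rangle},
\qquad\text{so that}\qquad
\sum_{i=1}^j\zeta_i=\frac{\langle y_j,T_{\tau_0,\tau_j}x_0\rangle}{\langle y_j,S_{\tau_0,\tau_j}x_0\rangle}.
\]
The entries of $S_{\tau_0,\tau_j}$ have one sign, so the last denominator is comparable in modulus with $\|S_{\tau_0,\tau_j}\|$. Lemma \ref{lm:scalar} holds simultaneously for all shifts of the sequence, and gives
\[
\Sigma_{\tau_j}=\sum_{i=1}^j\zeta_i+O(1+W_{\tau_j}).
\]
We have $|\zeta_j|\le CY_j$ for a deterministic $C$, so $\zeta_j\in L^p$. Dividing the last display by $j$ shows that $\E\zeta_j=0$.

Changing the blocks $\mathbf w_i$ with $|i-j|>k$ changes $\zeta_j$ by at most $C3^{-k}Y_j$. Thus
\[
\big\|\zeta_j-\E[\zeta_j\mid\mathbf w_{j-k},\dots,\mathbf w_{j+k}]\big\|_{L^p}=O(3^{-k}).
\]
With $\mathcal B_j:=\sigma(\mathbf w_i:i\le j)$, the series
\[
f_j:=\sum_{k\in\mathbb Z}\big(\E[\zeta_k\mid\mathcal B_j]-\mathbf 1_{\{k\le j\}}\zeta_k\big)
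\]
therefore converges in $L^p$. Then
\[
d_j:=\zeta_j+f_j-f_{j-1}=\sum_{k\in\mathbb Z}\big(\E[\zeta_k\mid\mathcal B_j]-\E[\zeta_k\mid\mathcal B_{j-1}]\big)
\]
is a martingale difference, and \eqref{eq:mart} follows. For the last claim, use $f_j=o(j^{1/p})$, the bound $|\Sigma_n-\Sigma_{\tau_{j(n)}}|\le\overline W_{j(n)+1}$, and Lemma \ref{lm:moment}.
\end{proof}

\begin{thm}\label{thm:mz}
Let $\mu$ be strongly irreducible and contracting, and let $1<p<2$. Then \I{p} holds if and only if there is $\ell\in\R$ with
\[
T_n=n\ell S_n+o(n^{1/p}\|S_n\|)\quad\text{a.s.}
\]
In that case $\ell=\E[\tr U_0]$.
\end{thm}
\begin{proof}
Necessity of \I{p} follows by centring and Proposition \ref{prop:nec}. Conversely, assume \I{p} and centre so that $\E[\tr U_0]=0$. Since $d_1\in L^p$, both series
\[
\sum_jj^{-2/p}\,\E[d_j^2;|d_j|\le j^{1/p}],\qquad\sum_jj^{-1/p}\,\E[|d_j|;|d_j|>j^{1/p}]
\]
converge. Split $d_j$ at the level $j^{1/p}$ and subtract conditional expectations from both parts. This writes $\sum_jj^{-1/p}d_j$ as an $L^2$-bounded martingale plus an absolutely convergent series. By Kronecker's lemma, $M_j=o(j^{1/p})$. Since $W_n=o(n^{1/p})$, Lemmas \ref{lm:mart} and \ref{lm:scalar} finish the proof.
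\end{proof}

\begin{thm}\label{thm:clt}
Let $\mu$ be strongly irreducible and contracting, assume \I2, and put $\ell=\E[\tr U_0]$. Then $T_n=\Sigma_nS_n+o(\sqrt n\,\|S_n\|)$ almost surely, and there is $\varsigma\ge0$ such that
\[
\frac{\Sigma_n-n\ell}{\sqrt n}\Longrightarrow N(0,\varsigma^2),\qquad
\limsup_{n\to\infty}\frac{\pm(\Sigma_n-n\ell)}{\sqrt{2n\log\log n}}=\varsigma\quad\text{a.s.}
\]
Both laws hold with $\psi_n(x)$ in place of $\Sigma_n$, for every $x\ne0$. Moreover $\varsigma=0$ if and only if $B_1=\ell A_1+XA_1-A_1X$ almost surely for a deterministic matrix $X$.
\end{thm}
\begin{proof}
Centre so that $\ell=0$. The first claim follows from Lemma \ref{lm:scalar} and $W_n=o(\sqrt n)$. It implies $\psi_n(x)=\Sigma_n+o(\sqrt n)$.

A martingale with stationary ergodic differences in $L^2$ satisfies the functional central limit theorem \cite[Theorem 23.1]{Bil} and the law of the iterated logarithm \cite{Sto}, both with variance $\E d_1^2$. Since $j(n)/n\to1/\bar\tau$, Lemma \ref{lm:mart} gives the two laws with $\varsigma^2=\E d_1^2/\bar\tau$.

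If $B_1=XA_1-A_1X$, then $T_n=XS_n-S_nX$, so $\varsigma=0$. Conversely, let $\varsigma=0$, so that $M_j=0$. We first show that $\Sigma_1$ is a coboundary, by a standard argument (compare \cite{MS}). For large $C$, the times $\tau_j$ with $|f_j|\le C$ and $W_{\tau_j}\le C$ have positive lower density, by the ergodic theorem. By \eqref{eq:mart} and Fatou's lemma, there is a constant $C'$ with
\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\Pb(|\Sigma_k|\le C')>0.
\]
The map $(\omega,t)\mapsto(\sigma\omega,t+\Sigma_1(\omega))$ preserves $\Pb\otimes dt$. Von Neumann's ergodic theorem, applied to $\mathbf 1_{\{|t|\le C'+1\}}$, therefore gives a non-zero invariant $\Psi\in L^2(\Pb\otimes dt)$. By ergodicity, the measure $\Psi(\omega,t)^2dt$ has constant positive mass. Its least median $F(\omega)$ satisfies $\Sigma_n=F\circ\sigma^n-F$. In the identity $F=F\circ\sigma^{-n}+\Sigma_n\circ\sigma^{-n}$, the last term is $\F_0$-measurable. The other term differs from an $\F_0$-measurable variable by $o(1)$ in probability. So $F$ is $\F_0$-measurable.

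Put $X_n:=V_n+(F\circ\sigma^n)P_n$. Then \eqref{eq:tele} becomes
\begin{equation}\label{eq:cob}
T_nz_0=X_nS_nz_0-S_nX_0z_0.
\end{equation}
As $X_n$ is stationary and $\F_n$-measurable, there are $X_n'$ depending only on the coordinates $1,\dots,n$ with $X_n-X_n'\to0$ in probability. Fix a subsequence along which the convergence is almost sure. Consider the pairs $(v,v')$ such that, along this subsequence,
\[
T_nv-X_n'S_nv+S_nv'=o(\|S_n\|)\quad\text{a.s.}
\]
As in the proof of Theorem \ref{thm:main}, they form the graph of a linear map $X$, and this graph contains $(z_0,X_0z_0)$ almost surely. By Lemma \ref{lm:proper}, $X$ is defined on $\R^d$. Now \eqref{eq:cob} with $n=1$ gives $(B_1-XA_1+A_1X)z_0=0$. Since $z_0$ is independent of $(A_1,B_1)$, Lemma \ref{lm:proper} shows that $B_1=XA_1-A_1X$.
\end{proof}

\section{Comparison with $\E\xi$}\label{sec:xi}
In this section we relate \I1 to the variable used in \cite{Wang}. For any index $r$, put $\Xi_n:=\Pi_nB_nA_n^{-1}P_n$. When $r=1$, we have $\Xi_1=\xi P_1$ with $\xi$ as in \eqref{eq:xi}.

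\begin{thm}\label{thm:xi}
Let $\mu$ be strongly irreducible. If $\E\|\Xi_1\|<\infty$, then \I1 holds and $\ell=\E[\tr\Xi_1]/r$. In particular, if $\mu$ is also contracting and $\E|\xi|<\infty$, then
\[
T_n=n\,\E[\xi]\,S_n+o(n\|S_n\|)\quad\text{a.s.}
\]
\end{thm}
\begin{proof}
The matrix $G_n:=T_nS_n^{-1}P_n$ is $\F_n$-measurable. Since $\Pi_nS_{k,n}=S_{k,n}\Pi_k$,
\begin{equation}\label{eq:Pi}
\Pi_nG_n=\sum_{k=1}^nS_{k,n}\Xi_kS_{k,n}^{-1}P_n.
\end{equation}
Let $C=\kappa\E\|\Xi_1\|+1$. By Lemma \ref{lm:z}(b) and the ergodic theorem, the events $E_n:=\{\|\Pi_nG_n\|>Cn\}$ almost surely occur only finitely often.

Choose $t>0$ with $\varpi(t)\le1/2$. We have $\wt P_n\Pi_n=\wt P_n$, so $\|\Pi_nG_n\|\ge\|\wt P_nG_n\|$. As $\wt P_n$ is independent of $\F_n$, we get $\Pb(E_n\mid\F_n)\ge1/2$ whenever $\|G_n\|>Cn/t$. By Lemma \ref{lm:levy}, $G_n=O(n)$ almost surely. Hence $T_nP_0=G_nS_nP_0=O(n\|S_n\|)$. Fubini's theorem provides a deterministic $x\neq0$ to which Proposition \ref{prop:nec} applies, so \I1 holds.

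Taking traces in \eqref{eq:Pi} and using \eqref{eq:lln} gives
\[
\frac1n\sum_{k=1}^n\tr\Xi_k=\tr(LP_n)+o(\|\Pi_n\|)=r\ell+o(\|\Pi_n\|).
\]
The error tends to $0$ in probability because $\Pi_n$ is stationary. So $\E[\tr\Xi_1]=r\ell$.
\end{proof}

Let $R$ be the rotation of $\R^2$ by $\pi/2$, and let $\theta:=|\langle\wt z_0,z_0\rangle|$.

\begin{thm}\label{thm:sl2}
Let $\mu$ be a compactly supported, strongly irreducible and contracting law on $SL(2,\R)$. The following are equivalent:
\begin{enumerate}
\item $\E[1/\theta]<\infty$;
\item \I1 holds whenever $B_1$ is bounded;
\item \I1 holds for $B_n=RA_n$.
\end{enumerate}
All three fail if $\mu$ is symmetric, that is, if $A_1^{-1}$ has law $\mu$.
\end{thm}
\begin{proof}
Since $|\xi|\le\|B_1A_1^{-1}\|/(\theta\circ\sigma)$, Theorem \ref{thm:xi} shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). If $S_{k,n}z_k=az_n$, then $Q_nS_{k,n}Rz_k=a^{-1}Rz_n$, because the determinant is one. Hence $V_0z_0=\sum_{k\le0}\|S_{k,0}z_k\|^{-2}Rz_0$, and
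\begin{equation}\label{eq:sum}
\sum_{n\ge0}\E\|S_nz_0\|^{-2}=\E\|V_0\|<\infty.
\end{equation}
Let $t_n:=\langle\wt z_n,Rz_n\rangle/\langle\wt z_n,z_n\rangle$, so that $\theta^{-2}=1+t_0^2$. Decomposing $A_nRz_{n-1}$ in the basis $z_n,Rz_n$ gives
\begin{equation}\label{eq:t}
t_{n-1}=\frac{\langle\wt z_n,A_nRz_{n-1}\rangle}{\langle\wt z_n,A_nz_{n-1}\rangle}
=\frac{t_n}{\|A_nz_{n-1}\|^2}+c_n,\qquad|c_n|\le\|A_n\|^2\le C.
\end{equation}
Thus $|t_0|\le C\sum_{k<n}\|S_kz_0\|^{-2}+\|S_nz_0\|^{-2}|t_n|$. The last term tends to $0$ in probability, by \eqref{eq:sum} and stationarity of $t_n$. So $\E|t_0|<\infty$, which is (a).

Finally, let $\mu$ be symmetric. On $SL(2,\R)$ we have $A^*=RA^{-1}R^{-1}$. So $\wt Z_0=RZ'$, where $Z'$ is the limit direction of $A_1^{-1}A_2^{-1}\cdots$. This is an independent copy of $Z_0$, and $\theta=|\sin\angle(Z_0,Z')|$. Divide the projective line into $k$ equal arcs. By the Cauchy--Schwarz inequality, $Z_0$ and $Z'$ fall in the same arc with probability at least $1/k$. Hence
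\[
\E[\pi/\theta]\ge\sum_{k\ge1}\Pb(\theta\le\pi/k)\ge\sum_{k\ge1}\frac1k=\infty.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}
In this section, Example \ref{ex:counter} shows that the hypotheses of \cite{Wang} do not imply the strong law, and Example \ref{ex:cob} separates \I1 from integrability of $\xi$. Example \ref{ex:par} verifies \I2 without a strictly invariant cone. Example \ref{ex:rot} concerns the non-contracting case.

\begin{exmp}\label{ex:counter}
Let $\mu$ be uniform on the four matrices
\[
\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix},
\]
and let $B_n=RA_n$. Then $\mathcal S_\mu=SL(2,\mathbb Z)$ is strongly irreducible and contracting. Since $(A_1,B_1)$ takes four values, all the moment conditions of \cite{Wang} hold. But $\mu$ is symmetric. By Theorems \ref{thm:sl2} and \ref{thm:main}(b), each quantity in \eqref{eq:three}, divided by $n$, is almost surely unbounded.
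\end{exmp}

\begin{exmp}\label{ex:cob}
Keep the same $\mu$, and take $B_n=RA_n-A_nR$. Then $T_n=RS_n-S_nR$, so \I{p} holds for every $p$ by Proposition \ref{prop:nec}. On the other hand, \eqref{eq:t} gives
\[
\xi=t_1-t_0=(\|A_1z_0\|^2-1)\,t_0+\text{a bounded term}.
\]
Condition on a value $A$ of $A_1$. Then $Z'$ has the atomless law $\nu':=A^{-1}\nu$, and it is independent of $Z_0$, whose law satisfies $\nu\ge\nu'/4$. Choose an arc of positive $\nu'$-measure on which $\|Az\|^2-1$ is bounded away from zero. The subdivision argument of Theorem \ref{thm:sl2}, applied to $\nu'$ on this arc, gives $\E|\xi|=\infty$.
\end{exmp}

\begin{exmp}\label{ex:par}
Let $\mu$ be uniform on $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, and suppose $\E\|B_1\|^2<\infty$. This law is strongly irreducible and contracting. Its matrices are unipotent, so neither maps a proper closed cone into its interior. We may take $z_k$ non-negative. Neither matrix decreases the norm of a non-negative vector, and a product of two different ones at least doubles its squared norm. The $k$-th term of the series for $V_0$ therefore has norm at most
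\[
\|B_kA_k^{-1}\|\,\|S_{k,0}z_k\|^{-2}\le2\|B_k\|\,2^{-b_k},
\]
where $b_k$ has law $\operatorname{Bin}(\lfloor|k|/2\rfloor,1/2)$ and is independent of $B_k$. The series converges in $L^2$, so \I2 holds and Theorem \ref{thm:clt} applies.
\end{exmp}

\begin{exmp}\label{ex:rot}
Let $A_n$ be the rotation by a fixed angle $\vartheta\notin\pi\mathbb Q$, and let $B_n=I$. This example appears in \cite[Section 11]{Wang} as a failure of the theory without contraction, since $\varphi_n/n=1$ while $\psi_n/n=\cos\vartheta$. It is covered by Theorem \ref{thm:main}. Here $r=2$, $V_n=0$ and $U_n=L=(\cos\vartheta)I-(\sin\vartheta)R$, and the two limits are $\sqrt{\ell^2+b^2}=1$ and $\ell=\cos\vartheta$.
\end{exmp}

\end{document}
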